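# DESCENT CURVES AND ERROR BOUNDS FOR LIPSCHITZ FUNCTIONS ON BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lower bound $\sigma>0$ for the strong slope is equivalent to error bounds at all levels. We ask whether these bounds can be realized along curves on which the function strictly decreases. For $L$-Lipschitz functions on a Banach space $X$, we show that such a continuous curve starts from every point if $\sigma/L$ exceeds a geometric constant $\kappa(X)$, and that this may fail if $\sigma/L<\kappa(X)$. In an infinite-dimensional Hilbert space the exact condition is $\sigma/L>1/\sqrt2$, and for every $\sigma<L$ there may be a level from which no Lipschitz descent curve starts. Moreover, every infinite-dimensional Banach space carries a function with $\sigma/L=1/60$ which is strictly monotone along no curve at all.

**Mathematics Subject Classification.** 49J52, 49J53, 46B20, 34G25.

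*Keywords and phrases.* Error bounds, strong slope, descent curves, Kottman constant.

## 1. INTRODUCTION

Let $X$ be a real Banach space, $f:X\to\mathbb R$ be $L$-Lipschitz, $\sigma>0$, and $-\infty<\alpha<\beta\le+\infty$. By a theorem of Azé and Corvellec [2], the strong slope of $f$ is at least $\sigma$ between the levels $\alpha$ and $\beta$ if and only if
$$f(x)-\lambda\ \ge\ \sigma\, d(x,[f\le\lambda])\qquad\text{whenever }\alpha\le\lambda<f(x)<\beta. \tag{1}$$
The proof rests on Ekeland's principle [8], which produces a point of the sublevel set but no path leading to it. Yet the strong slope was introduced by De Giorgi, Marino and Tosques [5] in order to define curves of descent. Does (1) come from such curves? That is, can one move continuously from $x$ to $[f\le\alpha]$, with $f$ strictly decreasing all the way?

In finite dimension the answer is positive, by compactness. See Drusvyatskiy, Ioffe and Lewis [7], and the curve lifting lemma of Bates *et al.* [3] (Lem. 4.4). The existence theorems for curves of maximal slope in [1] assume compactness or some form of convexity. Recently, variational principles have been derived from gradient flows in [6], and the gap between finite chains and curves appears in the study of Lipschitz quotients of metric spaces in [11]. We know of no answer to the above question for general Lipschitz functions in infinite dimension. It turns out to depend on the ratio $\sigma/L$ and on the geometry of $X$.

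In Section 2 we introduce a constant $\kappa(X)$. It vanishes in finite dimension, lies in $[1/3,1]$ otherwise, and equals $1/\sqrt2$ for infinite-dimensional Hilbert spaces and $2^{1/p-1}$ for $\ell_p$.

Section 3 contains the main result: $\kappa(X)$ is the threshold. If $\sigma/L>\kappa(X)$, a continuous descent curve leads from every point of the slice to the level $\alpha$, and realizes (1) up to an arbitrarily small additive error (Th. 3.1). No compactness, convexity or differentiability is assumed. If $\sigma/L<\kappa(X)$, there may be a point from which no descent curve starts (Th. 3.2).

In Section 4 we show that the failure can be total. Every infinite-dimensional Banach space carries a Lipschitz function which satisfies (1) at all levels and has no descent curve whatsoever (Th. 4.1). This is an analogue, for descent curves, of Godunov's theorem [9] on the failure of Peano's theorem. It shows that the slope criterion for error bounds cannot be obtained by following a descent flow.

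In Section 5 we show that in an infinite-dimensional Hilbert space the curves of Section 3 cannot in general be taken Lipschitz, however close $\sigma<L$ is to $L$ (Th. 5.1).

Throughout, $B_r(x)$ is the open ball of center $x$ and radius $r$, and $[f\le\lambda]$, $[\alpha<f<\beta]$, etc., denote the sets defined by the displayed conditions. Curves are continuous. The *strong slope* of $f$ at $x$ is
$$|\nabla f|(x):=\limsup_{y\to x}\frac{(f(x)-f(y))^+}{\|x-y\|}.$$

## 2. DESCENT CURVES AND THE BRANCHING CONSTANT

We use [2] (Th. 2.1) in the following form.

**Proposition 2.1.** *Let $f:X\to\mathbb R$ be continuous. Then $|\nabla f|\ge\sigma$ on $[\alpha<f<\beta]$ if and only if* (1) *holds.*

**Corollary 2.1.** *If $f$ is the uniform limit of continuous functions $f_n$ with $|\nabla f_n|\ge\sigma$ on $X$, then $|\nabla f|\ge\sigma$ on $X$.*

*Proof.* Let $\varepsilon_n:=\sup|f-f_n|$ and $\lambda<f(x)$. Since $[f_n\le\lambda-\varepsilon_n]\subset[f\le\lambda]$, we have $\sigma d(x,[f\le\lambda])\le f_n(x)-\lambda+\varepsilon_n$. Let $n\to\infty$. □

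**Definition 2.1.** A *descent curve* from $x$ is a curve $\gamma:[0,T]\to X$, $T>0$, with $\gamma(0)=x$ and $f(\gamma(t))=f(x)-t$ for all $t$.

Every curve along which $f$ strictly decreases can be reparametrized as a descent curve. If $f$ is Lipschitz with slope bounded away from $0$, its curves of maximal or near-maximal slope [1, 7] become Lipschitz descent curves in this way.

**Lemma 2.1.** *Let $f$ be Lipschitz and satisfy* (1). *Let $\alpha<f(y)<\beta$, $0<T\le f(y)-\alpha$, and $\delta>0$. There is a $(1/\sigma+\delta)$-Lipschitz curve $p:[0,T]\to X$ with $p(0)=y$ and $|f(p(t))-f(y)+t|\le\delta$ for all $t$.*

*Proof.* Let $h:=T/n$. By (1) and the intermediate value theorem, there are $y_0=y,y_1,\dots,y_n$ with $f(y_i)=f(y)-ih$ and $\|y_{i+1}-y_i\|\le(1/\sigma+\delta)h$. Interpolate linearly, and take $n$ large. □

In finite dimension, Ascoli's theorem now gives a $1/\sigma$-Lipschitz descent curve. In general the curves $p$ may leave in ever new directions as $\delta\to0$. The next constant measures how far apart they can be.

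**Definition 2.2.** The *branching constant* $\kappa(X)$ is the supremum of the $\kappa\ge0$ for which there are $1$-Lipschitz curves $p_n:[0,1]\to X$, $n\ge1$, with $p_n(0)\to0$ and
$$\|p_n(s)-p_m(t)\|\ge\kappa(s+t)\qquad\text{for } n\ne m,\ s,t\in[0,1]. \tag{2}$$

Recall that Kottman's constant $K(X)$ [12] is the supremum of $\inf_{n\ne m}\|u_n-u_m\|$ over the sequences in the closed unit ball.

**Proposition 2.2.** *We have $\kappa(X)\le K(X)/2$, so that $\kappa(X)=0$ in finite dimension. In infinite dimension, $\kappa(X)\ge\max\{1/3,K(X)-1\}$. For $1\le p<\infty$ we have $\kappa(\ell_p)=2^{1/p-1}$, and $\kappa(X)=1/\sqrt2$ for every infinite-dimensional Hilbert space. In the last two cases the supremum is attained.*

*Proof.* In (2), the points $p_n(1)$ are $2\kappa$-separated and $\limsup\|p_n(1)\|\le1$. This gives the upper bound.

For the lower bounds take $p_n(t):=tu_n$. If the $u_n$ are $k$-separated in the unit ball and $s\le t$, then
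$$\|tu_n-su_m\|\ge kt-(t-s)\ge(k-1)(s+t).$$
Riesz's lemma gives unit vectors with $k=1$, for which $\|tu_n-su_m\|\ge\max\{s,t-s\}\ge(s+t)/3$.

Finally, $K(\ell_p)=2^{1/p}$ by [4], while the unit vector basis gives $(s^p+t^p)^{1/p}\ge2^{1/p-1}(s+t)$. Hilbert spaces reduce to $\ell_2$. □

## 3. EXISTENCE OF DESCENT CURVES

The curve will be obtained by refining a chain of points on strictly decreasing levels. A refined chain need not end at the point it was meant to reach. We make it end in the same component of a sublevel set, and then correct the difference by moving along a level set, slightly tilted.

Until Theorem 3.1, $X$ is separable, $f$ is $L$-Lipschitz, and $|\nabla f|\ge\sigma>\kappa(X)L$ on the nonempty set $S:=[\alpha<f<\beta]$. In particular $\sigma\le L$. We fix a countable dense $\mathbb Q$-linear subspace $D$, and let $\mathcal B$ be the family of open balls with center in $D$ and rational radius. A *polygon* is a polygonal path with vertices in $D$. Two points are *joined in* an open set if they lie in the same component of it.

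**Definition 3.1.** A level $\lambda$ is *regular* if:

- (R1) $\lambda\notin f(D)$, and on every segment with endpoints in $D$ the function $f-\lambda$ has finitely many zeros and changes sign at each of them;
- (R2) for every $B\in\mathcal B$, two points of $D$ in different components of $B\cap[f>\lambda]$ are not joined in $B\cap[f>\lambda-\varepsilon]$ for small $\varepsilon>0$, and likewise for $B\cap[f<\lambda]$ and $B\cap[f<\lambda+\varepsilon]$.

A *gate* at a regular level $\lambda$ is a point $z$, together with a segment $[a,b]$ which meets $[f=\lambda]$ exactly at $z$, where $a,b\in D$ and $f(a)>\lambda>f(b)$. We freely replace $[a,b]$ by a smaller such segment. If $[a,b]\subset B\in\mathcal B$, the *type* of the gate in $B$ is the pair $(P,N)$ of components of $B\cap[f>\lambda]$ and $B\cap[f<\lambda]$ containing $a$ and $b$.

Almost every level is regular. Indeed, a Lipschitz function on a segment takes almost every value finitely often, and has countably many local extreme values. Each ball and pair of points excludes at most two levels in (R2). Note that a polygon meets a regular level in finitely many gates.

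**Proposition 3.1.** *Let $\lambda$ be regular, $B\in\mathcal B$, and let $P$, $N$ be components of $B\cap[f>\lambda]$, $B\cap[f<\lambda]$. Let $P_\varepsilon\supset P$ and $N_\varepsilon\supset N$ be the components of $B\cap[f>\lambda-\varepsilon]$ and $B\cap[f<\lambda+\varepsilon]$ containing them.*

(a) *A closed polygon in $B$ passes an even number of times through gates of type $(P,N)$.*

(b) *If $P_\varepsilon\cap N_\varepsilon\ne\emptyset$ for every $\varepsilon>0$, then every polygon in $B$ from $P$ to $N$ contains a gate of type $(P,N)$.*

*Proof.* Given the polygon, use (R2) to choose $\varepsilon$ so small that its gates in $P_\varepsilon\cap N_\varepsilon$ are exactly those of type $(P,N)$. We also require $|f-\lambda|>\varepsilon$ at its endpoints.

Define $\theta:B\to\mathbb R/\mathbb Z$ as $(f-\lambda+\varepsilon)/2\varepsilon$ on $P_\varepsilon\cap N_\varepsilon$, and as $0$ elsewhere. It is continuous, because $f=\lambda\pm\varepsilon$ on the boundary of $P_\varepsilon\cap N_\varepsilon$ in $B$. Since $B$ is convex, $\theta$ has a continuous lift $\Theta:B\to\mathbb R$. Along the polygon, $\Theta$ takes a value in $\frac12+\mathbb Z$ exactly at the gates of type $(P,N)$, and crosses this value there. This proves (a).

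For (b), consider the real function equal to $(f-\lambda+\varepsilon)/2\varepsilon$ on $P_\varepsilon\cap N_\varepsilon$, to $1$ on $P_\varepsilon\setminus N_\varepsilon$, and to $0$ on $N_\varepsilon\setminus P_\varepsilon$. It is a continuous lift of $\theta$ on the connected set $P_\varepsilon\cup N_\varepsilon$. Hence the values of $\Theta$ at the two endpoints differ by $1$, and $\Theta$ meets $\frac12+\mathbb Z$ along the polygon. □

The next proof uses the path-following argument familiar from Sperner's lemma.

**Proposition 3.2.** *Let $z,z'$ be gates at the level $\lambda$ with the same type in $B$. There is a compact set $Q\subset B$ with the following property. For every $r>0$ there are gates $z_0=z,z_1,\dots,z_M=z'$ in $Q$ at the level $\lambda$, such that $z_j$ and $z_{j+1}$ have the same type in some ball of $\mathcal B$ of diameter less than $r$.*

*Proof.* Join $a$ to $a'$ by a polygon in $B\cap[f>\lambda]$, and $b$ to $b'$ by a polygon in $B\cap[f<\lambda]$. Together with $[a,b]$ and $[a',b']$ they form a closed polygon whose only gates are $z$ and $z'$. Let $Q$ be its convex hull.

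Span this polygon by a piecewise affine image of a triangulated disc in $Q$, with vertices in $D$. Subdivide by midpoints until the image of each triangle lies in a ball of $\mathcal B$ of diameter less than $r$. By Proposition 3.1(a), the gates on the boundary of each triangle can be paired so that paired gates have the same type in that ball. A gate on an interior edge belongs to two pairs, while $z$ and $z'$ belong to one each. Following the pairs from $z$ therefore leads to $z'$. □

The assumption on $\kappa(X)$ is used only in the following result.

**Proposition 3.3.** *Let $y_0\in B\in\mathcal B$ with $B\subset S$. There are arbitrarily small $\eta>0$ such that $B_{4\eta/\sigma}(y_0)$ meets only finitely many components of $B\cap[f<f(y_0)-\eta]$.*

*Proof.* Otherwise, take $\eta_n\downarrow0$. We can choose inductively a component $N_n$ of $B\cap[f<f(y_0)-\eta_n]$ which contains none of $N_1,\dots,N_{n-1}$, and a point $w_n\in N_n\cap B_{4\eta_n/\sigma}(y_0)$. The sets $N_n$ are pairwise disjoint, and $w_n\to y_0$.

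Fix $\sigma'\in\,]\kappa(X)L,\sigma[$, and $r>0$ with $B_{3r}(y_0)\subset B$ and $2\sigma r<f(y_0)-\alpha$. For large $n$, Lemma 2.1 gives a $1$-Lipschitz curve $q_n$ from $w_n$ with
$$f(q_n(s))<f(y_0)-\eta_n-\sigma's\qquad\text{for } s\in[0,r].$$
Then $q_n(s)$, and the open ball of radius $\sigma's/L$ around it, lie in $N_n$. Hence $\|q_n(s)-q_m(t)\|\ge\sigma'(s+t)/L$ for $n\neq m$. The curves $s\mapsto(q_n(rs)-y_0)/r$ contradict $\sigma'/L>\kappa(X)$. □

We can now attach to each $y\in S$ and each integer $k\ge1$ a ball $B=B(y,k)\in\mathcal B$, a number $\eta=\eta(y,k)>0$ and a level $\lambda=\lambda(y,k)$, such that:

- (C1) $B_{3\eta/\sigma}(y)\subset B\subset S$ and $\operatorname{diam}B<1/k$;
- (C2) $\eta/2<f(y)-\lambda<3\eta/2$;
- (C3) $B_{3\eta/\sigma}(y)$ meets only finitely many components of $B\cap[f<\lambda]$;
- (C4) $\eta(\cdot,k)$ is locally bounded away from $0$ on $S$.

Indeed, for each $y_0$, Proposition 3.3 gives a triple $(B,\eta,f(y_0)-\eta)$ satisfying (C1)–(C3) for all $y\in B_{\eta/2L}(y_0)$. Among the triples valid for a given $y$, choose one whose $\eta$ is at least half the supremum. This ensures (C4). Note that (1) and (C1) give $f(y)-\alpha\ge3\eta$.

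**Definition 3.2.** Let $B,\eta,\lambda$ be attached to $(y,k)$. A component $N$ of $B\cap[f<\lambda]$ is a *basin* of $(y,k)$ if, for every $\delta>0$, there is a curve $p:[0,2\eta]\to B$ from $y$ to $N$ with
$$|f(p(t))-f(y)+t|\le\delta,\qquad\|p(t)-y\|\le t/\sigma+\delta\qquad\text{for all }t. \tag{3}$$
A *link* $y\to z$ of *order* $k$ with basin $N$ is given by a gate $z\in B$ at a level $\mu\in\,]\lambda,f(y)[$, whose type in $B$ consists of the component containing $y$ and the component containing $N$. Its *ball* is $B$, and its *error* is $\big(\|z-y\|-(f(y)-\mu)/\sigma\big)^+$.

By Lemma 2.1 and (C3), the set of basins of $(y,k)$ is finite and nonempty. A link of order $k$ satisfies $\|z-y\|<1/k$ and $f(y)-f(z)<L/k$.

**Lemma 3.1.** *Let $N$ be a basin of $(y,k)$, and $B:=B(y,k)$.*

(a) *If $\mu>f(y)$, then $y$ and $N$ are joined in $B\cap[f<\mu]$.*

(b) *For every regular $\mu\in\,]\lambda(y,k),f(y)[$, there are links $y\to z$ of order $k$ with basin $N$, with $f(z)=\mu$ and arbitrarily small error.*

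*Proof.* Assertion (a) follows from (3). For (b), consider the component of $B\cap[f>\mu]$ containing $y$ and the component of $B\cap[f<\mu]$ containing $N$. If $\delta<\varepsilon$ in (3), the point $p(f(y)-\mu)$ lies in both of their $\varepsilon$-enlargements. So Proposition 3.1(b) applies to a polygon uniformly close to $p$. By (3), the resulting gate gives a link of error $O(\delta)$. □

A *selection* $\mathcal S$ assigns to each $(y,k)$ a nonempty set $\mathcal S(y,k)$ of basins. An *$\mathcal S$-link* is a link whose basin is selected. An *$\mathcal S$-chain* of *depth* $T$ from $y$ is a sequence $y=y_0\to y_1\to\dots\to y_M$ of $\mathcal S$-links of one and the same order, with
$$f(y_M)\le f(y)-T<f(y_{M-1}).$$
Its error is the sum of the errors of its links. It *avoids* $Z\subset\mathbb R$ if $f(y_i)\notin Z$ for $i\ge1$.

If $0<T<f(y)-\alpha$ and $Z$ is countable, such chains exist, of any order $l$ and with arbitrarily small error. Indeed, apply Lemma 3.1(b) repeatedly, with summable errors and with $f(y_i)-f(y_{i+1})\ge\eta(y_i,l)/4$. If the depth $T$ were never reached, $(y_i)$ would converge in $S$, contradicting (C4).

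We now select basins which can be reached by arbitrarily fine chains of selected links.

**Proposition 3.4.** *There is a selection $\mathcal S$ such that every $N\in\mathcal S(y,k)$ has the following property:*

(∗) *for every countable $Z$ and every $\delta>0$, some $\mathcal S$-chain from $y$, of depth $2\eta(y,k)$, order greater than $1/\delta$ and error at most $\delta$, avoids $Z$ and ends in $N$.*

*Proof.* For a selection $\mathcal S$, let $\mathcal S'(y,k)$ be the set of components $N$ of $B(y,k)\cap[f<\lambda(y,k)]$ satisfying (∗). Interpolating the chains linearly, with the drop of $f$ at the vertices as parameter, shows that each such $N$ is a basin.

For small $\delta$, all the chains in (∗) end in one of the finitely many components given by (C3). If each of these components failed (∗) for some pair $(Z,\delta)$, then the union of these sets $Z$ and a small enough $\delta$ would admit no chain at all. Hence $\mathcal S'(y,k)\ne\emptyset$, and $\mathcal S'$ is a selection.

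The map $\mathcal S\mapsto\mathcal S'$ preserves inclusion. Consider the selections with $\mathcal S'\subset\mathcal S$, one of which is the selection of all basins. The intersection of a totally ordered family of them is again one of them, because its values are intersections of nested nonempty finite sets. By Zorn's lemma there is a minimal one, $\mathcal S$. Since $\mathcal S''\subset\mathcal S'\subset\mathcal S$, minimality gives $\mathcal S'=\mathcal S$. □

We fix this selection. Given an integer $l$ and a finite list of quadruples $(a_j,b_j,w_j,B_j)\in D^3\times\mathcal B$, let $E$ be the set of regular levels $\mu$ such that, for every $j$:

- $[a_j,b_j]$ defines a gate $z_j(\mu)\in S$ at the level $\mu$;
- $B(z_j(\mu),l)=B_j$, and $w_j$ lies in a member of $\mathcal S(z_j(\mu),l)$.

There are countably many such sets $E$. All but countably many points of a subset of $\mathbb R$ are condensation points of it from both sides. Let $Z_0$ be the countable set of all exceptional points of all the sets $E$. We call an $\mathcal S$-link $y\to z$ *good* if $f(z)\notin Z_0$.

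**Proposition 3.5.** *For every good link $y\to z$ of order $k$, there is a finite sequence of good links $y\to\dots\to z$, of orders greater than $k$, whose balls are contained in $B(y,k)$.*

*Proof.* Let $B:=B(y,k)$ and $\mu:=f(z)$, and let $N$ be the basin of the link.

*Step 1: reaching the level $\mu$.* By (∗) there is an $\mathcal S$-chain $y=y_0\to\dots\to y_m\in N$, of order $l_1>k$, avoiding $Z_0\cup\{\mu\}$. By (C1), the balls of its links lie in $B$ if $\delta$ is small. Let $N_h$ be the basin of $y_h\to y_{h+1}$, and let $i$ be such that $f(y_i)>\mu>f(y_{i+1})$. Lemma 3.1(b) gives a link $y_i\to z'$ of order $l_1$, with basin $N_i$ and $f(z')=\mu$.

For $h<i$, the points $y_h$ and $y_{h+1}$ are joined in $B\cap[f>\mu]$. In $B\cap[f<\mu]$, the basin $N_h$ is joined to $y_{h+1}$ for $h\ge i$, and to $y_h$ for $h>i$ by Lemma 3.1(a). So $y_i$ is joined to $y$ above $\mu$, and $N_i$ is joined to $N$ below $\mu$. Therefore $z'$ and $z$ have the same type in $B$.

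*Step 2: moving along the level $\mu$.* Let $Q\subset B$ be given by Proposition 3.2. Take $l>k$ with $1/l<d(Q,X\setminus B)$. By (C4), we can then take $0<r<(3/\sigma)\inf_Q\eta(\cdot,l)$. We obtain gates $z_0=z',\dots,z_M=z$ such that $z_j$ and $z_{j+1}$ have the same type in $B_j:=B(z_j,l)\subset B$.

Shrink their segments so that $[a_j,b_j]$ and $[a_{j+1},b_{j+1}]$ lie in $B_j$, and $[a_0,b_0]$ lies in $B(y_i,l_1)$. Choose $w_j\in D$ in a member of $\mathcal S(z_j,l)$. Then $\mu$ belongs to the set $E$ defined by $l$ and these quadruples. Since $\mu\notin Z_0$, the set $E\setminus Z_0$ accumulates at $\mu$ from both sides.

*Step 3: tilting.* Take $\mu^-\in E$ with $\mu^-<\mu$. In $B_j\cap[f<\mu]$, the point $b_j$ is joined to $z_j(\mu^-)$ along its segment, and $z_j(\mu^-)$ is joined to $w_j$ by Lemma 3.1(a). Hence
$$b_{j+1}\text{ and }w_j\text{ are joined in }B_j\cap[f<\mu]. \tag{4}$$

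Now choose $\mu_0>\mu_1>\dots>\mu_M=\mu$ in $E\setminus Z_0$, with $\mu_0$ so close to $\mu$ that:

- $a_j$ and $a_{j+1}$ are joined in $B_j\cap[f>\mu_0]$;
- $y_i$ and $a_0$ are joined in $B(y_i,l_1)\cap[f>\mu_0]$;
- $\mu_0-\mu<\eta(v,l)/2$ for all $v$ in the segments $[a_j,b_j]$.

The first two requirements can be met because the joining paths at the level $\mu$ are compact, and the third one by (C4).

Then $y_i\to z_0(\mu_0)$ is a good link of order $l_1$ with basin $N_i$. Moreover, $z_j(\mu_j)$ is joined to $a_j$ along its segment in $[f>\mu_{j+1}]$, and hence to $a_{j+1}$. Together with (4) and (C2), this shows that $z_j(\mu_j)\to z_{j+1}(\mu_{j+1})$ is a good link of order $l$, whose basin is the one containing $w_j$. The required sequence is
$$y_0\to\dots\to y_i\to z_0(\mu_0)\to\dots\to z_M(\mu_M)=z.\qquad\square$$

We now state the main result.

**Theorem 3.1.** *Let $X$ be a Banach space and $f:X\to\mathbb R$ be $L$-Lipschitz. Assume that $|\nabla f|\ge\sigma$ on $[\alpha<f<\beta]$, where $\sigma>\kappa(X)L$. Then, for every $x\in[\alpha<f<\beta]$ and every $\varepsilon>0$, there is a descent curve $\gamma:[0,f(x)-\alpha]\to X$ from $x$ such that*
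$$\|\gamma(s)-\gamma(t)\|\le\frac{|s-t|}{\sigma}+\varepsilon\qquad\text{for all }s,t. \tag{6}$$

*Proof.* We first reduce to the separable case. By countably many enlargements, build a countable $\mathbb Q$-linear subspace $D\ni x$ such that
$$d(y,D\cap[f\le\lambda])=d(y,[f\le\lambda])$$
for all $y\in D$ with $f(y)<\beta$ and all rational $\lambda\in\,]\alpha,f(y)[$. By continuity, the restriction of $f$ to $Y:=\overline D$ satisfies (1) for all $\lambda>\alpha$. Its slope is thus at least $\sigma$ on the slice, and $\kappa(Y)\le\kappa(X)$. So we may assume that $X$ is separable.

Fix $\delta>0$ and an integer $l$. Concatenate $\mathcal S$-chains avoiding $Z_0$, of orders $l,l+1,\dots$ and total error at most $\delta$, each of which has depth half the remaining gap to $\alpha$. We get good links $x=v_0\to v_1\to\cdots$, with orders tending to infinity and $f(v_i)\downarrow\alpha$. The sequence $(v_i)$ has finite length, so it converges.

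Replace every link by the sequence given by Proposition 3.5, and repeat indefinitely. After $m$ rounds all links have order at least $m$. All the points inserted later between the ends of a link lie in its ball, and their levels are strictly ordered.

Set $\gamma(f(x)-f(v)):=v$ for every point $v$ so obtained. This defines $\gamma$ on a dense subset of $[0,T[$, where $T:=f(x)-\alpha$. For each $m$, a compact subinterval of $[0,T[$ is covered by finitely many intervals corresponding to links of order at least $m$, and on each of them $\gamma$ oscillates by at most $1/m$. So $\gamma$ extends continuously to $[0,T[$. It also extends to $T$, because $(v_i)$ converges and the orders tend to infinity. By continuity, $f(\gamma(t))=f(x)-t$.

Finally, comparison with the points $v_i$ gives
$$\|\gamma(s)-\gamma(t)\|\le\frac{|s-t|+L/l}{\sigma}+\delta+\frac2l,$$
which is (6) for $l$ large and $\delta$ small. □

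The constant $\kappa(X)$ cannot be lowered.

**Theorem 3.2.** *Let $0<\sigma<\kappa(X)$, or let $\sigma=\kappa(X)>0$ if the supremum in Definition 2.2 is attained. There is a $1$-Lipschitz $f:X\to\mathbb R$, with $f(0)=0$ and $|\nabla f|\ge\sigma$ on $[f>-\sigma/2]$, which has no descent curve from $0$.*

*Proof.* Let $(p_n)$ satisfy (2) with $\kappa=\sigma$, let $s_n:=1/(2n)$, and set
$$f(x):=\inf\big\{\|x-p_n(s)\|-\sigma(s-s_n):\ n\ge1,\ s\in[s_n,1]\big\}.$$
Given $x$, choose $(n,s)$ nearly attaining the infimum. Move from $x$ straight to $p_n(s)$, and then along $p_n$ to $p_n(1)$. Since $\sigma\le1$, the corresponding upper bound for $f$ decreases by at least $\sigma$ per unit length, and ends at or below $-\sigma/2$. This proves (1) with $\alpha=-\sigma/2$, and hence the slope bound.

The set $[f<0]$ is the union of the open sets
$$C_n:=\bigcup_{s_n<s\le1}B_{\sigma(s-s_n)}(p_n(s)),$$
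which are pairwise disjoint by (2). Taking $t=0$ and $m\to\infty$ in (2) gives $\|p_n(s)\|\ge\sigma s$, so that $d(0,C_n)\ge\sigma s_n>0$. Hence $f(0)\ge0$, while $f(0)\le\|p_n(s_n)\|\to0$. For $t>0$, a descent curve from $0$ would stay in a single $C_n$, which is impossible. □

**Corollary 3.1.** *Let $X$ be an infinite-dimensional Hilbert space and $0<\sigma\le L$. Every $L$-Lipschitz function with slope at least $\sigma$ on a slice has a descent curve from every point of that slice if and only if $\sigma/L>1/\sqrt2$. In $\ell_p$, $1\le p<\infty$, the condition is $\sigma/L>2^{1/p-1}$.*

**Remark 3.1.** (a) Theorem 3.1 yields a continuous selection $\lambda\mapsto x_\lambda\in[f=\lambda]$ through $x$, with $\|x-x_\lambda\|\le(f(x)-\lambda)/\sigma+\varepsilon$. It applies, for instance, to the distance to any nonempty closed set in a space with $K(X)<2$.

(b) We do not claim that the curves are rectifiable, and we do not know whether they can be chosen so. See Section 5 for the Lipschitz property.

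## 4. FUNCTIONS WITHOUT DESCENT CURVES

In this section $X$ is any infinite-dimensional Banach space. We shall block a dense set of levels, one at a time. The constants do not deteriorate, because Proposition 2.1 lets us replace $f$, near a given level, by a distance function.

**Lemma 4.1.** *Let $x_0^*\in X^*$ have norm one. There are $e_i\in\ker x_0^*$ and $x_i^*\in X^*$, $i\ge1$, with $\|e_i\|\le3$, $\|x_i^*\|=1$, $x_i^*(e_j)=\delta_{ij}$, and $x_i^*\to0$ weak\*.*

*Proof.* By the Josefson–Nissenzweig theorem [10, 14], $X^*$ contains a weak\* null sequence of unit vectors. By weak\* lower semicontinuity of the norm, the lower limit of their distances to a fixed finite-dimensional subspace is at least $1/2$. We can therefore choose inductively a subsequence $(x_n^*)$ and vectors $x_n$ with
$$\|x_n\|\le\tfrac94,\qquad x_n^*(x_n)=1,\qquad x_i^*(x_n)=0\ \ (0\le i<n),\qquad\sum_{m>n}|x_m^*(x_n)|\le\tfrac14.$$
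The matrix $(x_m^*(x_n))_{m,n\ge1}$ defines an operator $I+A$ on $\ell_1$ with $\|A\|\le1/4$. Let $e_j:=\sum_n\xi_nx_n$, where $\xi$ is the image under $(I+A)^{-1}$ of the $j$-th unit vector. □

We say that $\lambda$ is a *blocked level* of $g$ if there is no curve $\gamma:[-1,1]\to X$ with $g\circ\gamma>\lambda$ on $[-1,0[$ and $g\circ\gamma<\lambda$ on $]0,1]$. We call $f$ *admissible* if its Lipschitz constant is less than $2$ and $\inf_X|\nabla f|>1/30$.

**Proposition 4.1.** *Let $f$ be admissible and invariant under translations along $e_i$ for all $i$ in an infinite set $I$. Let $a<b$. There is an admissible $g$ such that $g=f$ outside $[a<f<b]$, $a<g<b$ on that set, and $g$ has a blocked level in $]a,b[$. Moreover, $g$ is invariant along each $e_i$, $i\notin I$, along which $f$ is invariant.*

*Proof.* Relabel the indices in $I$ as $j=1,2,\dots$ Let $L$ be the Lipschitz constant of $f$, and fix $L'$ with $\max\{L,3/2\}<L'<2$. The set $[f\le a]$ is nonempty by Proposition 2.1. The function $\rho:=d(\cdot,[f\le a])$ has all the invariances of $f$. For a small $\eta>0$, set
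$$h:=\eta-\rho,\qquad u_j(x):=\frac1j+\frac{|x_j^*(x)|}2,$$
$$\ell_0:=h-\sup_{k\ge1}u_k,\qquad\ell_j:=\min\Big\{u_j-h,\ h-\sup_{k>j}u_k\Big\}\quad(j\ge1).$$
Let $w:=-\sup_{j\ge0}\ell_j$ on $[h\ge0]$, and $w:=-L'h$ on $[h\le0]$.

We have $u_j\to0$ pointwise and $\ell_j\le h$. Hence the two definitions of $w$ agree on $[h=0]$, and $w$ is $L'$-Lipschitz. If $h(x)>0$, let $j$ be the last index with $u_j(x)\ge h(x)$, or $j=0$ if there is none. Then $\ell_j(x)\ge0$. Thus $-h\le w\le0$ on $[h\ge0]$.

*The slope of $w$ is at least $1/26$ on $[\rho>0]$.* On $[h<0]$ it equals $L'$. Let $h(x)\ge0$, $0<t<\rho(x)$, $0<\delta<t$, and $j\ge0$. Moving a distance $t$ towards $[f\le a]$, we increase $h$ by an amount in $[t-\delta,t]$, and change each $u_k$ by at most $t/2$. If $j\ge1$, we then move by $\pm4te_j$, which increases $u_j$ by $2t$ and changes neither $h$ nor the other $u_k$. The total displacement is at most $13t$, and $\ell_j$ has increased by at least $t/2-\delta$. As $j$, $\delta$ and $t$ are arbitrary, the claim follows.

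Let $\varphi(t):=t$ for $t\ge b$, and let $\varphi$ be affine on $[a,b]$ with $\varphi(a)=a+2\eta$. Define $g:=f$ on $[f\le a]$, and
$$g:=\min\{a+L'\rho,\ a+\eta+w,\ \varphi\circ f\}\qquad\text{on }[f\ge a].$$
Since $\eta+w\ge\rho$, the two definitions agree on $[f=a]$, and $a<g<b$ on $[a<f<b]$. On $[f\ge b]$, the first two terms are at least $a+(L'/L)(f-a)-2\eta$. This exceeds $f$ if $\eta$ is small, so $g=f$ there.

The function $g$ is $L'$-Lipschitz. The slope of a finite minimum is at least that of an active term. For small $\eta$, each of the three terms has slope bounded below, on $[f>a]$, by a constant greater than $1/30$. On $[f\le a]$ we have $|\nabla g|=|\nabla f|$. Hence $g$ is admissible, and it has the stated invariances.

*The level $\lambda:=a+\eta$ is blocked.* We have $[g>\lambda]\subset[h<0]$ and $[g<\lambda]\subset[h>0]$. A curve crossing $\lambda$ thus has $h(\gamma(0))=0$. For small $t>0$ we have $L'\rho(\gamma(t))>\eta$, so that $g(\gamma(t))<\lambda$ forces $w(\gamma(t))<0$.

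The open sets $[\ell_j>0]$ are pairwise disjoint, so $\gamma(t)$ lies in a single one of them for all small $t>0$. But $h>1/(j+1)$ on $[\ell_j>0]$, whereas $h(\gamma(t))\to0$: a contradiction. □

**Theorem 4.1.** *Let $X$ be an infinite-dimensional Banach space, $x_0^*\in X^*$ have norm one, and $\varepsilon>0$. There is a $2$-Lipschitz $f:X\to\mathbb R$, with $|f-x_0^*|\le\varepsilon$ and $|\nabla f|\ge1/30$ on $X$, which is strictly monotone along no curve.*

*Proof.* Split the positive integers into infinite sets $I_1,I_2,\dots$, and enumerate the open intervals with rational endpoints. Let $f_0:=x_0^*$. Obtain $f_n$ from $f_{n-1}$ by Proposition 4.1, with $I:=I_n$. For $]a,b[$ take a subinterval of the $n$-th interval, of length at most $2^{-n}\varepsilon$, containing none of the levels $\lambda_1,\dots,\lambda_{n-1}$ already blocked. Let $\lambda_n$ be the new blocked level.

The sequence $(f_n)$ converges uniformly to a $2$-Lipschitz $f$ with $|f-x_0^*|\le\varepsilon$. By Corollary 2.1, $|\nabla f|\ge1/30$.

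Later steps do not change the sets $[f_n>\lambda_n]$ and $[f_n<\lambda_n]$. Hence $[f>\lambda_n]\subset[f_n>\lambda_n]$ and $[f<\lambda_n]\subset[f_n<\lambda_n]$, so every $\lambda_n$ is a blocked level of $f$. These levels are dense, and a strictly monotone curve, suitably oriented, would cross one of them. □

**Corollary 4.1.** *A Banach space $X\ne\{0\}$ is finite-dimensional if and only if every Lipschitz function $f:X\to\mathbb R$ with $\inf_X|\nabla f|>0$ has at least one descent curve.*

**Remark 4.1.** The function of Theorem 4.1 satisfies $d(x,[f\le\lambda])\le30(f(x)-\lambda)^+$ for all $x$ and $\lambda$. Yet no curve of maximal or near-maximal slope starts from any point. We do not claim that the ratio $1/60$ is optimal. The theorem does not exclude curves along which $f$ is merely nonincreasing.

## 5. LIPSCHITZ DESCENT CURVES IN HILBERT SPACES

We first construct, in the plane, closed curves which descent curves of a given speed cannot cross inwards. The gradient will be almost normal to them, although on a large scale they run almost in the direction of descent. This recalls Whitney's arc [15], and we obtain it by corrugations in the manner of Kuiper [13].

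Points of the Euclidean plane are written $(s,m)$, and *symmetric* means invariant under $m\mapsto-m$. For smooth functions, $\nabla$ is the usual gradient. On a smooth Jordan curve $\Gamma$, with unit tangent $\tau$ and inner unit normal $\nu$, we write $\nabla F=p\tau+q\nu$. For $0<a<1/10$, we call $(F,\Gamma)$ an *$a$-pair* if both are symmetric, $F$ is $C^1$ near $\Gamma$, and
$$|p|\le1,\qquad\big|q-\sqrt{1-p^2}\big|\le a\qquad\text{on }\Gamma.$$
Below, $C$ denotes absolute constants.

**Lemma 5.1.** *Let $(F,\Gamma)$ be an $a$-pair, $V$ a neighborhood of $\Gamma$, and $\delta>0$. There is an $a$-pair $(F+H,\tilde\Gamma)$, with $\tilde\Gamma$ homotopic to $\Gamma$ in $V$, such that $H\in C^1_c(V)$, $|H|\le\delta$, $|\nabla H|\le Ca$, and $\max|\tilde p|\le\max|p|/(1+a^2/5)$.*

*Proof.* Let $b$ be an arclength parametrization of $\Gamma$ starting on the axis $m=0$, and let $\Lambda$ be its length. For $\omega=2\pi N/\Lambda$ with $N$ large, let $\tilde\Gamma$ be the curve
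$$u\mapsto b(u)+\frac a\omega\cos(\omega u)\,\nu(u).$$
Its velocity is $\tau-a\sin(\omega u)\nu+O(1/N)$. So its length is $\mu\Lambda$, where $\mu$ tends to the mean value of $(1+a^2\sin^2)^{1/2}$. For large $N$ we have $1+a^2/5\le\mu\le1+a^2/2$.

Reparametrize it as $\tilde b$, with constant speed $\mu$ and the same starting point. Then $\tilde b\to b$ uniformly as $N\to\infty$, and $|\tilde b'-b'|\le2a$ for large $N$. Hence $F\circ b-F\circ\tilde b$ tends uniformly to $0$ and has derivative at most $Ca$.

Regard this difference as a function on $\tilde\Gamma$, which is a normal graph over $\Gamma$. Extend it constantly along the normals of $\Gamma$, and multiply by a cut-off function of the distance to $\Gamma$, with thin support independent of $N$. For large $N$ we get a uniformly small $H_1$ with $|\nabla H_1|\le Ca$ and $(F+H_1)\circ\tilde b=F\circ b$. The tangential derivative of $F+H_1$ at $\tilde b(u)$ is therefore $\tilde p=p(u)/\mu$.

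Its normal derivative is within $Ca$ of $q(u)$. Since
$$0\le\sqrt{1-\tilde p^2}-\sqrt{1-p^2}\le\sqrt{1-\mu^{-2}}\le a,$$
the defect $e:=\sqrt{1-\tilde p^2}-\partial_{\tilde\nu}(F+H_1)$ satisfies $|e|\le Ca$. Choose a smooth $e_1$ on $\tilde\Gamma$ with $|e_1-e|\le a$. In normal coordinates $(u,n)$ around $\tilde\Gamma$, set $H_2:=n\chi(n/r)e_1(u)$, where $\chi$ is a fixed cut-off function equal to $1$ near $0$. For small $r$, the function $H_2$ is uniformly small and $|\nabla H_2|\le Ca$. It vanishes on $\tilde\Gamma$, with normal derivative $e_1$.

All choices can be made symmetric, and $H:=H_1+H_2$ has the required properties. □

**Proposition 5.1.** *For every $\varepsilon\in\,]0,1[$ there is $\theta>0$ with the following property. Let $T:=\{(s,m):s_1\le s\le s_0-|m|/\theta\}$ with $s_1<s_0$, let $\delta>0$ and $j\ge1$, and let $W$ be the open $\delta$-neighborhood of $\partial T$. There is a symmetric $(1+\varepsilon)$-Lipschitz $F:\mathbb R^2\to\mathbb R$ such that:*

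(a) *the strong slope of $F$ is at least $1-\varepsilon$ everywhere;*

(b) *$|F-s|\le\delta$, and $F=s$ outside $W$;*

(c) *no $j$-Lipschitz descent curve of $F$ leads from $\mathbb R^2\setminus(T\cup W)$ to $T\setminus W$.*

*Proof.* We first create a peak at the vertex $(s_0,0)$. Use polar coordinates $(r,\phi)$ centered there, with $|\phi|\le\pi$ and $s=s_0-r\cos\phi$. Choose $r_1>0$ and a smooth $\omega:\,]0,\infty[\,\to[0,\pi]$ with $\omega=\pi$ for $r\le r_1$, $\omega=0$ for $r\ge\delta/4$, and $|r\omega'|\le\theta$. Set
$$F_0:=s_0-r\cos\big((|\phi|-\omega(r))^+\big)=\min_{|\psi|\le1}\big\{s_0-r\cos(\phi-\psi\omega(r))\big\}.$$
Off the vertex, each function in the minimum has gradient within $\theta$ of a unit vector. Hence $F_0$ is $(1+\theta)$-Lipschitz, with strong slope at least $1-\theta$. It equals $s$ for $r\ge\delta/4$, and $|F_0-s|\le\delta/2$.

On the set $\Omega:=\{0<r<r_1\}\cup\{r>0,\ |\phi|<2\theta\}$, the function $F_0$ is $C^1$, and its gradient is within $3\theta$ of the inward radial unit vector.

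The radial function of $T$ equals $(s_0-s_1)/\cos\phi$ for $|\phi|\le\arctan\theta$, and $0$ otherwise. Smoothing it, we obtain a symmetric smooth curve $\Gamma=\{r=R(\phi)\}\subset\Omega\cap W$, with $R>0$, whose interior agrees with $T$ outside $W$. The inward radial vector has a positive $\nu$-component on $\Gamma$. So, on $\Gamma$, the gradient of $F_0/(1+\theta)$ has norm in $[1-4\theta,1]$ and satisfies $q\ge-4\theta$. Thus $(F_0/(1+\theta),\Gamma)$ is an $a$-pair, with $a:=\sqrt{8\theta}+8\theta$.

Apply Lemma 5.1 finitely many times, until $|p|<1/(4j)$. Each time take $V\subset W$ so thin that the current gradient has norm in $[1-2a,1+2a]$ on $V$, and keep the sum of the uniform changes below $\delta/4$. The errors in the norm of the gradient do not accumulate: wherever a change is made, the new norm is within $Ca$ of $1$. Multiply the result by $1+\theta$, and call it $F$. If $\theta$ is small in terms of $\varepsilon$, then $F$ is $(1+\varepsilon)$-Lipschitz and satisfies (a) and (b).

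Let $n$ be the signed distance to the final curve $\Gamma$, positive inside. Near $\Gamma$ we have $\nabla F=q\nabla n+v$, with $q>0$ and $|v|<1/j$. Along a $j$-Lipschitz descent curve $\gamma$ near $\Gamma$, almost everywhere,
$$-1=q\,(n\circ\gamma)'+\langle v,\gamma'\rangle,$$
so that $(n\circ\gamma)'<0$. Such a curve cannot reach $\Gamma$ from outside. Since the interior of $\Gamma$ agrees with $T$ outside $W$, this proves (c). □

**Theorem 5.1.** *Let $X$ be an infinite-dimensional Hilbert space and $\varepsilon\in\,]0,1[$. There is a $(1+\varepsilon)$-Lipschitz $f:X\to\mathbb R$, with $|\nabla f|\ge1-\varepsilon$ on $X$, such that $[f=0]$ is a hyperplane and no Lipschitz descent curve starts from any of its points.*

*Proof.* By composing with an orthogonal projection, we may assume that $X=\mathbb R\oplus\ell_2$. For $x=(s,y)$ and $j\ge1$, let
$$m_j(x):=\Big(\sum_{i\ge j}y_i^2\Big)^{1/2},\qquad\pi_j(x):=(s,m_j(x)).$$
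With $\theta$ from Proposition 5.1 and $r_j:=2^{-j}$, set
$$\psi_j(s,m):=\min\{s+2,\ -s-|m|/\theta\}-r_j,\qquad T_j:=[\psi_j\ge0],\qquad\Psi_j:=\psi_j\circ\pi_j.$$
Then $\Psi_{j+1}\ge\Psi_j+r_j/2$, and $\Psi_j\to\min\{s+2,-s\}$ pointwise. Hence the closed sets $Z_j:=[|\Psi_j|\le r_j/8]$ are pairwise disjoint. On $Z_j$ we have $-2+7r_j/8\le s\le-7r_j/8$.

Let $F_j$ be given by Proposition 5.1 for $T_j$ and $j$, with $\delta\le r_j/8$ so small that $\overline W\subset[|\psi_j|<r_j/8]$. Define $f:=F_j\circ\pi_j$ on $Z_j$, and $f:=s$ outside $\bigcup_jZ_j$. Then $[f=0]=[s=0]$, and $f$ is the uniform limit of the functions $f_n$ in which only $Z_1,\dots,Z_n$ are modified.

The map $\pi_j$ is $1$-Lipschitz, and every displacement of $\pi_j(x)$ in the half-plane $m\ge0$ comes from a displacement of $x$ of the same length. Since $F_j$ is symmetric, each $f_n$ is $(1+\varepsilon)$-Lipschitz with slope at least $1-\varepsilon$. By Corollary 2.1, so is $f$.

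Suppose that $\gamma:[0,T]\to X$ is a Lipschitz descent curve from a point of $[s=0]$. We may assume $T<1$, so that $-2<s<0$ at $\gamma(T)$. For all large $j$, the curve is $j$-Lipschitz, and
$$\Psi_j(\gamma(0))<-r_j/8,\qquad\Psi_j(\gamma(T))>r_j/8.$$
So an arc of $\gamma$ crosses $Z_j$ from $\Psi_j=-r_j/8$ to $\Psi_j=r_j/8$. Its image under $\pi_j$ is a $j$-Lipschitz descent curve of $F_j$, contradicting Proposition 5.1(c). □

**Remark 5.1.** For small $\varepsilon$, Theorem 3.1 applies to this function. From every point of $[f=0]$ there thus start continuous descent curves satisfying (6), and none of them is Lipschitz. In particular, in an infinite-dimensional Hilbert space, no bound $\sigma/L\ge c$ with $c<1$ ensures the existence of curves of maximal or near-maximal slope from every point. Unlike Theorem 4.1, this result is proved only for Hilbert spaces, and it blocks one level rather than a dense set of levels.

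## REFERENCES

[1] L. Ambrosio, N. Gigli and G. Savaré, *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd edn. Birkhäuser, Basel (2008).

[2] D. Azé and J.-N. Corvellec, Characterizations of error bounds for lower semicontinuous functions on metric spaces. *ESAIM: COCV* **10** (2004) 409-425.

[3] S. Bates, W.B. Johnson, J. Lindenstrauss, D. Preiss and G. Schechtman, Affine approximation of Lipschitz functions and nonlinear quotients. *Geom. Funct. Anal.* **9** (1999) 1092-1127.

[4] J.A.C. Burlak, R.A. Rankin and A.P. Robertson, The packing of spheres in the space $\ell_p$. *Proc. Glasgow Math. Assoc.* **4** (1958) 22-25.

[5] E. De Giorgi, A. Marino and M. Tosques, Problemi di evoluzione in spazi metrici e curve di massima pendenza. *Atti Accad. Naz. Lincei Rend. Cl. Sci. Fis. Mat. Natur.* **68** (1980) 180-187.

[6] A. Domínguez Corella, Metric gradient flows and variational principles. Preprint, arXiv:2608.01262 (2026).

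[7] D. Drusvyatskiy, A.D. Ioffe and A.S. Lewis, Curves of descent. *SIAM J. Control Optim.* **53** (2015) 114-138.

[8] I. Ekeland, Nonconvex minimization problems. *Bull. Amer. Math. Soc.* **1** (1979) 443-474.

[9] A.N. Godunov, Peano's theorem in Banach spaces. *Funct. Anal. Appl.* **9** (1975) 53-55.

[10] B. Josefson, Weak sequential convergence in the dual of a Banach space does not imply norm convergence. *Ark. Mat.* **13** (1975) 79-89.

[11] J.K. Kaasik and A. Quilis, Universality of Lipschitz quotients and the curve-flat index. Preprint, arXiv:2603.20177 (2026).

[12] C.A. Kottman, Packing and reflexivity in Banach spaces. *Trans. Amer. Math. Soc.* **150** (1970) 565-576.

[13] N.H. Kuiper, On $C^1$-isometric imbeddings I. *Indag. Math.* **17** (1955) 545-556.

[14] A. Nissenzweig, $w^*$ sequential convergence. *Israel J. Math.* **22** (1975) 266-272.

[15] H. Whitney, A function not constant on a connected set of critical points. *Duke Math. J.* **1** (1935) 514-517.
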